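\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}
\newcommand{\MMCC}{\texttt{MMCC}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Privacy Amplification for Matrix Mechanisms, One Bit at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling improves the privacy of a matrix mechanism, but the improvement is hard to quantify because one sampling decision affects many rows of the output. The \MMCC{} algorithm of Choquette-Choo, Ganesh, Steinke and Thakurta treats the rows as independent and compensates by inflating the sampling probabilities. Their proof of its correctness combines a conditional composition theorem with a series of domination results for mixtures of Gaussians.

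We give a short, self-contained proof of the same guarantee, with the same constants, for adaptive vector-valued inputs and both directions of adjacency. It is a hybrid argument. We make a distinguishing test a threshold in one row, and then replace the participation bits in that row by fresh ones, one at a time. Each replacement costs an amount that can be read off from Bayes' rule for two Gaussians. No composition theorem is needed.
\end{abstract}

\section{Introduction}

Privacy amplification by sampling and correlated noise are two of the main ways to improve differentially private (DP) training. Correlated noise is modeled by the matrix mechanism, which releases $\bfC\bfx+\bfz$. Here the rows of $\bfx$ are minibatch gradient sums, $\bfC$ is a fixed encoder matrix, and $\bfz$ is Gaussian noise. The two techniques are difficult to analyze together. Early rows of the output leak whether an example was sampled in round $j$, and later rows reuse that same sampling decision.

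Choquette-Choo, Ganesh, Steinke and Thakurta~\cite{CGST} gave the first amplification analysis for general $\bfC$. Their main theorem~\cite[Thm.~4.8]{CGST} says that, at an additive cost in $\delta$, one may pretend that every entry $\bfC_{i,j}$ has its own independent participation bit, with an explicit probability $\tilde p_{i,j}$. Their proof follows the conditional distribution of each row given the earlier ones. This is a Gaussian mixture with up to $2^n$ components and random weights, and most of the work goes into comparing and composing such mixtures.

\begin{center}
\textit{We prove the theorem by following a single test and changing a single bit at a time,\\ so that the only posterior we compute is between two hypotheses.}
\end{center}

\subsection{Our contributions}

\mypar{A short proof for \MMCC{} (Sec.~\ref{sec:main}, Thm.~\ref{thm:main})} The proof consists of the Neyman--Pearson bound for one Gaussian (Lem.~\ref{lem:sym}), Bayes' rule for one bit (Lem.~\ref{lem:bit}), and a telescoping sum. All three are proved here. They replace the following parts of the argument in~\cite{CGST}:
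\begin{itemize}
\item the conditional composition theorem (Thm.~3.1 there), and two results on dominating pairs imported from~\cite{ZDW} (Lems.~2.3 and~2.4);
\item monotonicity of mixture of Gaussians mechanisms (Lem.~4.3 and Cor.~4.4);
\item a preliminary reduction to scalar, non-adaptive inputs (Lems.~4.5 and~4.6);
\item stochastic domination of the joint posterior of all participations (Lem.~4.9).
\end{itemize}
We also write out the add adjacency, which~\cite{CGST} leaves to symmetry.

\mypar{Smaller sampling probabilities (Sec.~\ref{sec:smaller})} As a by-product, we show that the tail bounds $s_{i,j}$ computed by \MMCC{} can be replaced by a closed form. The main proof does not use this section.

\subsection{Problem Definition}\label{sec:def}

\mypar{Matrix mechanism} Fix a non-negative $\bfC\in\R^{m\times n}$ without zero columns, a sampling probability $p$, and a noise level $\sigma>0$. In each round $j\in[n]$, every example joins the batch independently with probability $p$. An example $e$ in the batch contributes a vector $\bfg_j(e)\in\R^d$ of Euclidean norm at most $1$, and $\bfx_j$ is the sum of the contributions. The mechanism $\calM$ outputs $\bfC\bfx+\bfz$, where $\bfz$ has i.i.d.\ $N(0,\sigma^2)$ entries. Two datasets are adjacent if one is obtained from the other by zeroing out the contributions of one example.

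\mypar{Adaptivity} We allow $\bfg_j$ to depend on \emph{the output rows above the first non-zero entry of column $j$}. This covers both settings of~\cite{CGST}: adaptive inputs with lower-triangular $\bfC$, and non-adaptive inputs with arbitrary $\bfC$.

\section{Background and Related Works}

\subsection{Hockey Stick Divergence}

For distributions $P,Q$ and $\epsilon\in\R$, let
\[
H_\epsilon(P,Q)=\sup_A\ \{P(A)-e^\epsilon Q(A)\},
\]
where $A$ ranges over measurable sets, which we think of as tests. A mechanism is $(\epsilon,\delta)$-DP when $H_\epsilon\le\delta$ for its output distributions on any two adjacent datasets, in both orders. It is immediate from the definition that $H_\epsilon$ lies in $[0,1]$, is jointly convex, and does not increase under post-processing.

\subsection{Privacy Amplification}

The closest work is~\cite{CGST}. The theorem, the probabilities $\tilde p_{i,j}$, their interpretation through Bayes' rule, and the two tail bounds behind them are all from that paper. Its Lem.~4.5 also replaces rows from last to first, as we do. Its conditioning technique extends an idea from~\cite{EFMRTT,BKMTT}.

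Later analyses of matrix mechanisms reuse the tools of~\cite{CGST}. Choquette-Choo et al.~\cite{NearExact} and Dong and Ganesh~\cite{DG} invoke its dimension reduction before applying Monte Carlo accounting to other sampling schemes. Schuchardt and Kalinin~\cite{SK} apply its conditional composition and stochastic dominance results to random allocation. We know of no other proof of the \MMCC{} guarantee.

The individual techniques in our proof are classical. Replacing the slices of a set by half-lines of equal Gaussian measure is Ehrhard's symmetrization~\cite{Ehrhard}. Comparing tests slice by slice also underlies composition in $f$-DP~\cite{DRS}. Exchanging variables one at a time is Lindeberg's method~\cite{Lindeberg}, and comparing dependent bits with independent ones through single-bit conditional probabilities is familiar from~\cite{Holley,LSS}. Our contribution is to combine these so that they apply directly to the adaptive, vector-valued mechanism.

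\section{Symmetrizing a Test}

Let $\Phi$ be the standard normal CDF, with $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. The following form of the Neyman--Pearson lemma replaces a vector coordinate of a test by a scalar threshold.

\begin{lem}\label{lem:sym}
Let $B\subseteq\R^k\times\R^d$ be measurable. Define $\theta(w)\in[-\infty,\infty]$ and $B^*\subseteq\R^k\times\R$ by
\[
\Phi(\theta(w))=\Pr_{v\sim N(0,\mathbb I)}[(w,v)\in B],\qquad B^*=\{(w,t):t\le\theta(w)\}.
\]
Then for every $w$, and all $\mu\in\R^d$ and $c\ge\|\mu\|$,
\[
\Pr_{v\sim N(\mu,\mathbb I)}[(w,v)\in B]\ \ge\ \Phi(\theta(w)-c)\ =\ \Pr_{t\sim N(c,1)}[(w,t)\in B^*].
\]
\end{lem}

\begin{proof}
Only the inequality needs proof, and it is clear if $\mu=0$ or $\theta=\theta(w)$ is infinite. Otherwise, the slice $S=\{v:(w,v)\in B\}$ and the half-space $T=\{v:\langle v,\mu\rangle\le\theta\|\mu\|\}$ have equal mass under $N(0,\mathbb I)$. Hence so do $S\setminus T$ and $T\setminus S$. The density ratio $e^{\langle v,\mu\rangle-\|\mu\|^2/2}$ is larger at every point outside $T$ than at every point inside. So under $N(\mu,\mathbb I)$ the mass of $S$ is at least that of $T$, which is $\Phi(\theta-\|\mu\|)\ge\Phi(\theta-c)$.
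\end{proof}

\section{Privacy Analysis for Matrix Mechanisms}\label{sec:main}

\subsection{The \MMCC{} Algorithm}

Write
\[
G^i_{j,l}=\langle\bfC_{1:i-1,j},\bfC_{1:i-1,l}\rangle\ge0,\qquad a_{i,j}=\|\bfC_{1:i-1,j}\|,\qquad I_i=\{j:\bfC_{i,j}>0,\ a_{i,j}>0\}.
\]
Thus $I_i$ lists the non-zero entries of row $i$ that are not the first in their column. Their total number is $K=\sum_i|I_i|=nnz(\bfC)-n$.

\begin{alg}[\MMCC$(\bfC,p,\sigma,\delta_1,\delta_2)$, from \cite{CGST}]\label{alg}
Let $\delta_1,\delta_2\in(0,1)$. Lines 1 and 2 are skipped if $K=0$.
\begin{enumerate}
\item Set $\delta'=\delta_1/(2K)$ and $\tau=\Phi^{-1}(1-\delta')>0$.
\item For each $i$ and $j\in I_i$, let $s_{i,j}$ be the least $s$ with $\Pr_{b\sim Bern(p)^n}[\sum_l b_lG^i_{j,l}>s]\le\delta'$, and set
\[
\epsilon_{i,j}=\frac{\tau a_{i,j}}{\sigma}+\frac{2s_{i,j}-a_{i,j}^2}{2\sigma^2},\qquad
\tilde p_{i,j}=\frac{pe^{\epsilon_{i,j}}}{pe^{\epsilon_{i,j}}+1-p}.
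\]
\item For all other pairs set $\tilde p_{i,j}=p$.
\item Let $\tilde Q=N(0,\sigma^2\mathbb I_m)$, and let $\tilde P$ be the law of $(u_1,\ldots,u_m)$, where
\[
u_i=\sum_j\bfC_{i,j}\tilde b_{i,j}+N(0,\sigma^2),\qquad \tilde b_{i,j}\sim Bern(\tilde p_{i,j}),
\]
and all bits and noises are independent.
\item Return the least $\epsilon$ with $\max\{H_\epsilon(\tilde P,\tilde Q),H_\epsilon(\tilde Q,\tilde P)\}\le\delta_2$.
\end{enumerate}
\end{alg}

In~\cite{CGST}, line 4 is expressed as a convolution of per-row privacy loss distributions, which is the privacy loss distribution of the product pair $(\tilde P,\tilde Q)$.\footnote{There are two other differences in presentation. Where $\bfC_{i,j}=0$, \cite{CGST} sets $\tilde p_{i,j}=1$; this value does not affect $\tilde P$. Also, \cite{CGST} writes the sum in line 2 over $l\le i$. For lower-triangular $\bfC$ the remaining terms vanish. For other $\bfC$ one needs the full sum, which is the inner product $\langle(\bfC b)_{1:i-1},\bfC_{1:i-1,j}\rangle$ that $s_{i,j}$ is described there as bounding.}

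\subsection{Correctness of \MMCC}

\begin{thm}[{\cite[Thm.~4.8]{CGST}}]\label{thm:main}
Let $D'$ be $D$ with one example zeroed out. For every $\epsilon\in\R$,
\[
H_\epsilon(\calM(D),\calM(D'))\le H_\epsilon(\tilde P,\tilde Q)+\delta_1,\qquad
H_\epsilon(\calM(D'),\calM(D))\le H_\epsilon(\tilde Q,\tilde P)+\delta_1.
\]
In particular, $\calM$ is $(\epsilon,\delta_1+\delta_2)$-DP for the $\epsilon$ returned by \MMCC.
\end{thm}

The proof has three steps. We first discard atypical participation patterns, at a cost of $\delta_1/2$. We then bound the posterior of one participation bit given all the others. Finally, we exchange the true bits for fresh ones, at a further cost of $\delta_1/2$.

\begin{proof}
Replacing $\bfC$ by $\bfC/\sigma$ and $\sigma$ by $1$ leaves every $\tilde p_{i,j}$ unchanged, so assume $\sigma=1$. By convexity, we may fix the participations of all other examples and any coins used to choose the functions $\bfg_j$. Let $\bfy$ be the output minus the other examples' contribution. That contribution to row $i$ is determined by the earlier output rows. So the output is recovered from $\bfy$, row by row, by the same map for $D$ and $D'$, and it suffices to compare the two laws of $\bfy$. Under $D'$ we have $\bfy=\bfz$; call this law $Q$. Under $D$,
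\begin{equation}\label{eq:model}
\bfy_i=\sum_j\bfC_{i,j}b_j\bfg_j+\bfz_i,
\end{equation}
where $b\sim Bern(p)^n$ is independent of $\bfz$. Here $\bfg_j$ denotes the sensitive example's vector. It has norm at most $1$ and is a fixed function of the rows of $\bfy$ above the first non-zero entry of column $j$.

\mypar{Step 1 (typical participation patterns)} Let
\[
E=\Big\{b\in\{0,1\}^n:\ \sum_l b_lG^i_{j,l}\le s_{i,j}\text{ for all $i$ and all }j\in I_i\Big\}.
\]
Then $\Pr[b\notin E]\le K\delta'=\delta_1/2$, and $E$ is closed under changing a $1$ to a $0$. \emph{From now on, $b$ is conditioned to lie in $E$}, and $P$ is the resulting law of~\eqref{eq:model}. By convexity and $H_\epsilon\in[0,1]$, the original divergences exceed $H_\epsilon(P,Q)$ and $H_\epsilon(Q,P)$ by at most $\delta_1/2$. It remains to show
\begin{equation}\label{eq:goal}
H_\epsilon(P,Q)\le H_\epsilon(\tilde P,\tilde Q)+\delta_1/2,\qquad H_\epsilon(Q,P)\le H_\epsilon(\tilde Q,\tilde P)+\delta_1/2.
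\end{equation}

\mypar{Step 2 (the posterior of one bit)} Fix a row $i$. Let $b_{-j}$ denote all bits except $b_j$, and define
\[
r_j=\Pr[b_j=1\mid\bfy_{1:i-1},b_{-j}],\qquad
Y_j=\Big\langle\bfg_j,\sum_{k<i}\bfC_{k,j}\bfy_k\Big\rangle,\qquad
Z_j=\Big\langle\bfg_j,\sum_{k<i}\bfC_{k,j}\bfz_k\Big\rangle.
\]
Note that $Y_j$ is a function of $\bfy_{1:i-1}$. The vector $\bfg_j$ is determined before any $\bfz_k$ with $\bfC_{k,j}>0$ is drawn. So given $\bfg_j$, we have $Z_j\sim N(0,a_{i,j}^2\|\bfg_j\|^2)$. Under $Q$, where $\bfy$ is pure noise, the same holds for $Y_j$. Since $\|\bfg_j\|\le1$ and $\tau>0$, for $j\in I_i$ we get
\begin{equation}\label{eq:tails}
\Pr[Z_j>\tau a_{i,j}]\le\delta',\qquad Q(Y_j>\tau a_{i,j})\le\delta'.
\end{equation}

\begin{lem}\label{lem:bit}
If $\bfC_{i,j}>0$ and $r_j>\tilde p_{i,j}$, then $j\in I_i$ and both $Y_j$ and $Z_j$ exceed $\tau a_{i,j}$.
\end{lem}

\begin{proof}[Proof of Lem.~\ref{lem:bit}]
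Write $a=a_{i,j}$. Since $r_j>0$, completing $b_{-j}$ with a $1$ gives a pattern in $E$. Then both completions lie in $E$, so $\Pr[b_j=1\mid b_{-j}]=p$. Given $b$, the density of $\bfy_{1:i-1}$ is a fixed constant times $\prod_{k<i}\exp(-\frac12\|\bfy_k-\sum_l\bfC_{k,l}b_l\bfg_l\|^2)$. Bayes' rule gives $r_j=pe^\ell/(pe^\ell+1-p)$, with log-likelihood ratio
\begin{equation}\label{eq:llr}
\ell\ =\ Y_j-\sum_{l\ne j}b_lG^i_{j,l}\langle\bfg_j,\bfg_l\rangle-\tfrac12a^2\|\bfg_j\|^2\ =\ Z_j+(b_j-\tfrac12)a^2\|\bfg_j\|^2.
\end{equation}
The second form comes from substituting~\eqref{eq:model} into $Y_j$. If $a=0$, then $r_j=p=\tilde p_{i,j}$, contrary to assumption. So $j\in I_i$.

Because the completion with a $1$ lies in $E$, we have $0\le\sum_{l\ne j}b_lG^i_{j,l}\le s_{i,j}-a^2$. The two forms of~\eqref{eq:llr} therefore give
\[
\ell\le Y_j+s_{i,j}-a^2/2\qquad\text{and}\qquad\ell\le Z_j+a^2/2\le Z_j+s_{i,j}-a^2/2.
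\]
But $r_j>\tilde p_{i,j}$ requires $\ell>\epsilon_{i,j}=\tau a+s_{i,j}-a^2/2$, so $Y_j,Z_j>\tau a$.
\end{proof}

\mypar{Step 3 (exchanging the bits)} Draw the variables $\tilde b$ and $u$ of Alg.~\ref{alg} independently of $(b,\bfz)$. Let $P_i$ be the law of $(\bfy_1,\ldots,\bfy_i,u_{i+1},\ldots,u_m)$, and let $Q_i$ be the standard Gaussian on the same space. Then $(P_m,Q_m)=(P,Q)$ and $(P_0,Q_0)=(\tilde P,\tilde Q)$. We compare hybrids $i$ and $i-1$.

Let $w=(\bfy_{1:i-1},u_{i+1:m})$ be the rows that the two hybrids share. Take any set $B$ of outcomes $(w,\bfy_i)$, and let $\theta=\theta(w)$ and $B^*$ be as in Lem.~\ref{lem:sym}. Given $(w,b)$, the row $\bfy_i$ is Gaussian with identity covariance and a mean of norm at most $\sum_j\bfC_{i,j}b_j$. The lemma gives
\begin{equation}\label{eq:sym}
Q_i(B)=Q_{i-1}(B^*),\quad
P_i(B)\ge\E\,\Phi\Big(\theta-\sum_j\bfC_{i,j}b_j\Big),\quad
P_{i-1}(B^*)=\E\,\Phi\Big(\theta-\sum_j\bfC_{i,j}\tilde b_{i,j}\Big).
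\end{equation}
Pass from the first expectation to the second by replacing $b_j$ with $\tilde b_{i,j}$ in the sum, for $j=1,\ldots,n$ in turn, leaving $\theta$ untouched. The $j$th replacement changes the integrand by $(b_j-\tilde b_{i,j})h_j$, where
\[
h_j=\Phi(t_j)-\Phi(t_j-\bfC_{i,j})\in[0,1],\qquad t_j=\theta-\sum_{l<j}\bfC_{i,l}\tilde b_{i,l}-\sum_{l>j}\bfC_{i,l}b_l.
\]
The weight $h_j$ is a function of $(\bfy_{1:i-1},b_{-j})$ and of fresh variables independent of $(b,\bfy,\tilde b_{i,j})$. So the change has expectation $\E[(r_j-\tilde p_{i,j})h_j]$. Since $h_j=0$ when $\bfC_{i,j}=0$, Lem.~\ref{lem:bit} yields
\begin{equation}\label{eq:swap}
P_{i-1}(B^*)-P_i(B)\ \le\ \sum_{j\in I_i}\E\big[h_j\cdot\mathbf 1\{Y_j>\tau a_{i,j}\text{ and }Z_j>\tau a_{i,j}\}\big].
\end{equation}
Now let $A$ be any test for hybrid $i$. The two adjacencies correspond to two choices of $B$.

\smallskip
\emph{Remove adjacency.} Take $B=A^c$, and let $A'=(B^*)^c$. By the first bound in~\eqref{eq:tails}, the right side of~\eqref{eq:swap} is at most $|I_i|\delta'$. Hence $P_i(A)\le P_{i-1}(A')+|I_i|\delta'$, while $Q_i(A)=Q_{i-1}(A')$. As $A$ was arbitrary,
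\[
H_\epsilon(P_i,Q_i)\le H_\epsilon(P_{i-1},Q_{i-1})+|I_i|\delta'.
\]

\emph{Add adjacency.} Take $B=A\setminus F$, where $F$ is the event that $Y_j>\tau a_{i,j}$ for some $j\in I_i$. This event depends only on $w$. On $F$ the slice of $B$ is empty, so $\theta=-\infty$ and every $h_j$ is zero. Off $F$, every indicator in~\eqref{eq:swap} is zero. Hence $P_i(A)\ge P_i(B)\ge P_{i-1}(B^*)$. By the second bound in~\eqref{eq:tails}, $Q_i(A)\le Q_i(B)+Q_i(F)\le Q_{i-1}(B^*)+|I_i|\delta'$. Therefore
\[
H_\epsilon(Q_i,P_i)\le H_\epsilon(Q_{i-1},P_{i-1})+|I_i|\delta'.
\]

Summing each inequality over $i$ gives~\eqref{eq:goal}, since $\sum_i|I_i|\delta'=\delta_1/2$. (If $K=0$, every $I_i$ is empty and all error terms in the proof are zero.)
\end{proof}

\section{Smaller Sampling Probabilities}\label{sec:smaller}

Step 1 was needed only because the inner products $\langle\bfg_j,\bfg_l\rangle$ in~\eqref{eq:llr} can be negative. Running the hybrid argument twice removes this possibility.

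\begin{thm}\label{thm:smaller}
Thm.~\ref{thm:main} remains true if line 2 of Alg.~\ref{alg} uses, in place of $\epsilon_{i,j}$,
\[
\hat\epsilon_{i,j}=\frac{\hat\tau a_{i,j}}{\sigma}+\frac{a_{i,j}^2}{2\sigma^2},\qquad\text{where }\hat\tau=\Phi^{-1}(1-\delta_1/K).
\]
\end{thm}

\begin{proof}
Reduce to~\eqref{eq:model} as before, but skip Step 1. First form the hybrids with $u_i=\sum_j\bfC_{i,j}b_j+N(0,1)$, using the true bits and fresh noise. The noise $\bfz_i$ is still independent of $(w,b)$, so~\eqref{eq:sym} holds with $b_j$ in place of $\tilde b_{i,j}$. It reads $Q_i(B)=Q_{i-1}(B^*)$ and $P_i(B)\ge P_{i-1}(B^*)$. Taking $B=A^c$ and $B=A$ shows that neither divergence decreases from hybrid $i$ to hybrid $i-1$. We may thus assume $d=1$ and $\bfg_j=1$ for all $j$. (This recovers the reduction that~\cite{CGST} derives from its Lem.~4.5.)

Now~\eqref{eq:llr} gives $\ell\le\min\{Y_j,Z_j\}+a^2/2$, so Lem.~\ref{lem:bit} holds for the new probabilities with $\hat\tau$ in place of $\tau$. With this threshold, both probabilities in~\eqref{eq:tails} equal $\delta_1/K$. Step 3 then applies unchanged, with total error $\delta_1$.
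\end{proof}

\mypar{Comparison with \MMCC} The sum defining $s_{i,j}$ is at least $a_{i,j}^2$ whenever $b_j=1$. So if $p>\delta'$, then $s_{i,j}\ge a_{i,j}^2$. Since also $\hat\tau<\tau$, in this case $\hat\epsilon_{i,j}<\epsilon_{i,j}$ for every $j\in I_i$.

\section{Discussion, Future Directions, and Conclusion}

The \MMCC{} guarantee follows from the single inequality~\eqref{eq:swap}. An exchange of bits can hurt only when a column of $\bfC$ is unusually aligned with both the noise and the output. The first alignment is rare when the example is present, and the second is rare when it is absent.

Our argument is specific to Gaussian noise and independent sampling. It does not reprove the general conditional composition theorem of~\cite{CGST}, which it bypasses, or that paper's separate result on shuffling. The argument also has visible slack: \eqref{eq:swap} discards the gain from outcomes on which $r_j$ is well below $\tilde p_{i,j}$. It would be interesting to know whether keeping part of this gain leads to a tighter accountant at small noise levels.

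\end{document}
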